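# Tractable Agnostic Learning of Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of Deterministic Finite Automata (DFAs) from membership queries when the labels are arbitrary. Classical algorithms require labels that are correct, wrong on polynomially many strings, or corrupted independently at random. We show that none of these assumptions is needed. Under the uniform distribution, and under any distribution given by a hidden Markov model, we learn a classifier whose error is within $\varepsilon$ of the best $w$-state DFA. The running time is polynomial in all parameters, and the queries are non-adaptive. The algorithm approximates gradients in a pseudometric defined by small automata, using only pairs of random strings that share a suffix. Given samples and prefix probabilities of an arbitrary distribution, the same algorithm competes with the best probabilistic deterministic automaton within a factor 2 in total variation, with no distinguishability assumption. It also gives a fully polynomial agnostic query learner for halfspaces under Gaussian marginals.

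## 1 Introduction

Most guarantees in automata learning assume that the data come from an automaton. Under this assumption, the $L^*$ algorithm [1] learns any DFA in polynomial time from membership queries and counterexamples. However, a system that we query, such as a program or a neural network, is often only close to a small automaton. The appropriate model is then agnostic learning [24], in which the labels are arbitrary and the learner must predict almost as well as the best automaton of a given size.

Two concessions are unavoidable under cryptographic assumptions. The learner needs queries, since DFAs are hard to learn from uniformly random examples even without noise [9]. The input distribution must also be restricted, since queries do not help distribution-free agnostic learners [12], and DFAs are hard to learn without them [25]. With both concessions, parities [15] and decision trees [16] are agnostically learnable in polynomial time. To our knowledge, the same question for DFAs has remained open, even under the uniform distribution. We answer it positively.

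**Example 1 (Corrupted counter).** Let $c(x)=+1$ if the number of ones in $x\in\{0,1\}^n$ is divisible by three, and $c(x)=-1$ otherwise. A three-state DFA computes $c$. Suppose that an adversary changes the labels of one percent of all strings. The corrupted function may require exponentially many states, so exact learning algorithms do not apply. Searching for large Fourier coefficients does not help either, because every non-constant coefficient of $c$ has magnitude at most $\frac43(\sqrt3/2)^n$.

**Contributions.** We give a polynomial-time algorithm that minimizes any convex Lipschitz loss, up to $\varepsilon$, against all functions of bounded norm and low Hankel rank (Theorem 2). It has three consequences.

- DFAs are agnostically learnable with error $\mathrm{opt}+\varepsilon$ from non-adaptive membership queries (Theorem 3).
- Probabilistic deterministic automata are agnostically learnable with total variation error $2\,\mathrm{opt}+\varepsilon$, or squared Hellinger error $\mathrm{opt}+\varepsilon$, from samples and prefix probabilities (Theorem 4).
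- Arbitrary functions of $k$ halfspaces are agnostically learnable with queries in time $(nk/\varepsilon)^{O(k)}$ under Gaussian and Boolean product marginals (Corollary 5).

The learners are improper: their hypotheses are described by weighted automata of polynomial size.

### 1.1 Related work

**Learning automata with errors.** Ron and Rubinfeld [30] learn DFAs under the uniform distribution when each label is persistently flipped, independently at random. Angluin et al. [2] allow adversarial errors, but their running time grows with the number of corrupted strings. Weighted automata are learnable from exact queries [4]. Cheng [6] learns randomly generated DFAs without queries. None of these results covers an adversary that corrupts a constant fraction of the labels.

**Agnostic learning with queries.** Gopalan, Kalai and Klivans [16] learn decision trees by gradient descent, approximating each gradient by its large Fourier coefficients [15, 26]. Our outer loop follows their scheme, with a different class of approximations. Distribution-specific boosting [13, 22] is a related approach. For halfspaces under Gaussian marginals, Diakonikolas et al. [11] obtain error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$. Gopalan, Klivans and Meka [17] learn functions of halfspaces from noiseless queries, through branching programs.

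**Probabilistic automata.** Learning a probabilistic deterministic automaton from samples, with a hypothesis that can be evaluated, is as hard as learning noisy parities [23]. State-merging algorithms therefore assume that states are distinguishable [7, 31]. Deb et al. [10] measure distinguishability in a *language metric*, which compares two distributions only on a chosen family of languages. We use a version of that metric as an approximation criterion. Testing in metrics of this kind is studied in [5]. With conditional queries, hidden Markov models and low-rank distributions can be learned when the model is well specified [21, 27].

**Tensor trains.** Our weighted automata are also known as tensor trains or matrix product states. Truncating singular values from left to right is a standard technique [8, 29]. The closest work is by Bakshi et al. [3], who use such a truncation to learn matrix product states agnostically, in fidelity, from copies of a quantum state. Lemma 7 follows the same principle. To it we add a classical, non-adaptive implementation and a form of the truncation that can be iterated with only additive growth in size.

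## 2 Preliminaries

**Notation.** Let $\Gamma$ be a finite alphabet. We regard functions on $\Gamma^t$ as vectors, with $\langle\phi,\psi\rangle=\sum_x\phi(x)\psi(x)$ and the corresponding norm $\|\cdot\|$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For subspaces $U\subseteq V$, we write $V\ominus U$ for the orthogonal complement of $U$ in $V$. We let $(z)_+=\max(z,0)$ and $\mathrm{sign}(0)=1$. All accuracy and confidence parameters lie in $(0,1/2)$, and $\widetilde O$ omits factors logarithmic in $n$, $1/\varepsilon$ and $1/\delta$. Running times count real arithmetic operations, with square roots and symmetric eigendecompositions as polynomial-time primitives.

**Mean estimation.** Let $X$ be a random vector in a Euclidean space with $\mathbb E\|X\|^2\le\sigma^2$. Then $O(\lceil\sigma^2/\xi^2\rceil\log(1/\delta))$ independent copies suffice to estimate $\mathbb EX$ within distance $\xi$, with probability $1-\delta$.

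To see this, form $O(\log(1/\delta))$ averages of $\lceil36\sigma^2/\xi^2\rceil$ copies each. By Chebyshev's inequality, each average is within $\xi/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, a strict majority of them are this close with probability $1-\delta$. It then suffices to return an average that is within $2\xi/3$ of a strict majority of the averages.

### 2.1 Automata and rank

A *layered DFA of width $w$* has state sets $Q_0,\dots,Q_n$ of size at most $w$, an initial state in $Q_0$, transition functions $Q_{t-1}\times\Gamma\to Q_t$, and a label in $\{-1,1\}$ for each state of $Q_n$. On strings of length $n$, a DFA with $w$ states is a special case.

A *weighted automaton of width $r$* computes $x\mapsto M_n(x_n)\cdots M_1(x_1)$, where each $M_t(a)$ is a real $r_t\times r_{t-1}$ matrix, $r_0=r_n=1$, and $r_t\le r$. Weighted automata are closed under sums, which add the widths, and under pointwise products, which multiply them. Summing the function over one position amounts to adding the matrices of that position, and preserves the width.

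For $\phi:\Gamma^n\to\mathbb R$, the *Hankel matrix at cut $t$* is
$$\phi^{[t]}(u,v)=\phi(uv),\qquad u\in\Gamma^t,\ v\in\Gamma^{n-t}.$$
We define $\mathrm{rk}(\phi)=\max_t\mathrm{rank}(\phi^{[t]})$. The pointwise product satisfies $\mathrm{rk}(\phi\phi')\le\mathrm{rk}(\phi)\,\mathrm{rk}(\phi')$.

A layered DFA of width $w$ has rank at most $w$, because each of its Hankel matrices has at most $w$ distinct rows. A decision tree with $w$ leaves also has rank at most $w$, since it is a sum of $w$ functions of rank one.

### 2.2 Distributions over strings

For a distribution $p$ on $\Gamma^n$, let $p(u*)$ be the probability that a string starts with $u$. We use the total variation distance and the squared Hellinger distance,
$$\mathrm{TV}(p,q)=\sum_x(p(x)-q(x))_+,\qquad \mathrm H^2(p,q)=1-\langle\sqrt p,\sqrt q\rangle .$$

A *Probabilistic Deterministic Finite Automaton* (PDFA) of width $w$ has the transition structure of a layered DFA, and each state specifies the distribution of the next letter. If it generates $q$, then $q(uv)$ is $q(u*)$ times a factor that depends only on $v$ and on the state reached by $u$. Hence $\mathrm{rk}(\sqrt q)\le w$. Taking square roots of the letter probabilities gives a weighted automaton of width $w$ for $\sqrt q$.

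A *Hidden Markov Model* (HMM) with $m$ states over an alphabet $\Sigma$ is a distribution
$$D(x)=\sum_{s\in[m]^n}\prod_{t=1}^nT_t(x_t,s_t\mid s_{t-1}),$$
where $s_0$ is fixed and the $T_t$ are probability kernels. Product distributions have $m=1$. Markov chains and mixtures of product distributions are further examples.

## 3 Learning from spliced strings

We treat classification and density estimation in one model. A *source* consists of a distribution $p$ on $\Gamma^n$ and a label oracle. The learner can sample from $p$ and query $p(u*)$ for any prefix $u$, including a complete string. On input $x$, the label oracle returns $y\in\{-1,1\}$ from a distribution that depends only on $x$, independently across calls. In particular, it may return $f(x)$ for an arbitrary fixed function $f$.

Our algorithms use the source only through the following experiment.

**Definition 1.** A *splice at cut $t$* draws independent strings $x=uv$ and $x'=u'v'$ from $p$, with $|u|=|u'|=t$, and sets $z=u'v$. It records $x$, $z$, the probabilities $p(x)$, $p(z)$, $p(u'*)$, and labels $y$ for $x$ and $y'$ for $z$. If $p(z)=0$, it sets $y'=1$ without querying.

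The number of splices at each cut will be fixed in advance. Thus all queries can be chosen before any answer is seen.

Let $\ell(\cdot,y)$ be a convex, 1-Lipschitz loss with an efficiently computable subgradient $\ell'(\cdot,y)$. For $h:\Gamma^n\to\mathbb R$, define
$$F(h)=\mathbb E_{x\sim p,\,y}\ \ell\big(h(x)/\sqrt{p(x)},\,y\big).$$
With this scaling, a classifier $c$ corresponds to the unit vector $c\sqrt p$, and a distribution $q$ corresponds to the unit vector $\sqrt q$. We wish to compete with all unit vectors of low rank.

The function $F$ is convex. It has a subgradient at $h$ of the form
$$\psi_G(x)=\sqrt{p(x)}\ \mathbb E[G(x,y)\mid x],\tag{1}$$
where $G(x,y)=\ell'(h(x)/\sqrt{p(x)},y)\in[-1,1]$, and $G=0$ outside the support of $p$. Note that $\|\psi_G\|\le1$.

Subgradient descent therefore needs only $O(1/\varepsilon^2)$ steps. The obstacle is that $\psi_G$ has exponentially many entries and depends on the corrupted labels. It need not be close in norm to any function with a short description.

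## 4 Tractable agnostic learning of automata

### 4.1 Approximation in a language metric

**Automata as tests.** Descent uses the subgradient only through its inner products with the competitor and with the current iterate. It is enough to preserve these.

**Definition 2.** For $\psi,\psi':\Gamma^n\to\mathbb R$, let
$$d_w(\psi,\psi')=\sup\{|\langle\psi-\psi',\phi\rangle| : \mathrm{rk}(\phi)\le w,\ \|\phi\|\le1\}.$$

This pseudometric is a weighted version of the language metric of [10]. If $p$ is uniform and $X$ is a language accepted by a layered DFA of width $w$, then $\phi=\mathbb 1_X\sqrt p$ is an admissible test. So $d_w(\psi,\psi')$ bounds the difference between the signed measures $\psi\sqrt p$ and $\psi'\sqrt p$ on every such language.

**Example 2 (The counter in $d_w$).** Let $n$ be even and $p$ uniform. Obtain $f$ from the counter $c$ by flipping each label independently with constant probability $\eta$. The difference $f\sqrt p-(1-2\eta)c\sqrt p$ has constant norm. However, its middle Hankel matrix has independent centered entries of size $O(2^{-n/2})$, so its operator norm is $O(2^{-n/4})$ with high probability. The two functions are then at distance $O(\sqrt w\,2^{-n/4})$ in $d_w$. Adversarial errors can remain visible in $d_w$, but Theorem 1 shows that their visible part has a short description.

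**Prefix systems.** A *prefix system* $V$ is a sequence of subspaces $V_t\subseteq\mathbb R^{\Gamma^t}$ such that
$$V_0=\mathbb R,\qquad V_t\subseteq V_{t-1}\otimes\mathbb R^\Gamma\quad(t=1,\dots,n).$$
Its width is $\max_{t\ge1}\dim V_t$. We store an orthonormal basis of $V_t$ through its coordinates in the product basis of $V_{t-1}\otimes\mathbb R^\Gamma$. If $b_t(u)$ lists the values of the basis functions at $u$, these coordinates are matrices satisfying $b_t(ua)=M_t(a)b_{t-1}(u)$. Every nonzero element of $V_n$ is therefore a weighted automaton of at most that width. We say that $V$ *extends* $U$ if $U_t\subseteq V_t$ for all $t$.

**The sweep.** The procedure SWEEP receives a prefix system $U$, a function $G$ and an integer $r$. It builds an extension $V$ from left to right. At cut $t$, it keeps $U_t$ and adds the $r$ remaining directions of $V_{t-1}\otimes\mathbb R^\Gamma$ in which $\psi_G^{[t]}$ is largest. These directions are estimated from splices. Finally, it estimates the projection of $\psi_G$ onto $V_n$.

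The procedure DESCEND runs projected subgradient descent with one sweep per step. Each sweep extends the system of the previous one. This preserves the inner product with the current iterate while adding only $r$ to the width. Treating the iterate as one more low-rank test would instead multiply the width at every step. The pseudocode is in Appendix A.

### 4.2 Analysis

We first state the guarantees of the two procedures, and then their consequences. All proofs are in Appendix B.

**Theorem 1.** *Let $U$ be a prefix system of width at most $R-r$. Let $G(x,y)\in[-1,1]$ be efficiently computable from $x$, $y$ and $p(x)$. SWEEP$(U,G,r,R,\delta)$ runs in polynomial time and uses $\widetilde O(n|\Gamma|^2R^2r^2)$ splices. It returns an extension $V$ of $U$ with $\dim V_t\le\dim U_t+r$, and a function $g\in V_n$. With probability at least $1-\delta$:*

1. *$\|g\|\le2$;*
2. *$|\langle\psi_G-g,h\rangle|\le\|h\|/\sqrt r$ for all $h\in V_n$;*
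3. *$d_w(\psi_G,g)\le3\sqrt{nw/r}$ for all $w\ge1$.*

**Theorem 2.** *For every source, DESCEND$(\ell,w,\varepsilon,\delta)$ uses $\widetilde O(|\Gamma|^2n^5w^4/\varepsilon^{14})$ splices and runs in time $\mathrm{poly}(|\Gamma|,n,w,1/\varepsilon,\log(1/\delta))$. It returns a weighted automaton $h$ of width $O(nw/\varepsilon^4)$ with $\|h\|\le1$. With probability at least $1-\delta$,*
$$F(h)\le\inf\{F(\phi):\mathrm{rk}(\phi)\le w,\ \|\phi\|\le1\}+\varepsilon .$$

The next theorem is our main result. For a distribution $D$ and a label oracle, let $\mathrm{err}(c)=\mathbb P_{x\sim D,\,y}(c(x)\ne y)$.

**Theorem 3.** *There is an algorithm that receives an HMM $D$ on $\Sigma^n$ with $m$ states, parameters $w,\varepsilon,\delta$, and an arbitrary label oracle. It makes non-adaptive queries in the support of $D$ and runs in time $\mathrm{poly}(|\Sigma|,n,m,w,1/\varepsilon,\log(1/\delta))$. It returns a weighted automaton $A$ of width $O(nwm^2/\varepsilon^4)$ such that, with probability at least $1-\delta$,*
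$$\mathrm{err}(\mathrm{sign}\,A)\le\min_c\mathrm{err}(c)+\varepsilon .$$
*The minimum is over all $c:\Sigma^n\to\{-1,1\}$ of rank at most $w$. These include all DFAs with $w$ states.*

In the following theorem, $p$ is arbitrary and no labels are used.

**Theorem 4.** *Given samples and prefix probabilities of a distribution $p$ on $\Gamma^n$, one can compute distributions $\hat q_1$ and $\hat q_2$ in time $\mathrm{poly}(|\Gamma|,n,w,1/\varepsilon,\log(1/\delta))$ such that, with probability at least $1-\delta$, every PDFA $q$ of width $w$ satisfies*
$$\mathrm{TV}(p,\hat q_1)\le2\,\mathrm{TV}(p,q)+\varepsilon,\qquad \mathrm H^2(p,\hat q_2)\le\mathrm H^2(p,q)+\varepsilon .$$
*Both outputs are weighted automata, and can be evaluated and sampled in polynomial time without further access to $p$.*

The approximation factors do not grow with $n$, and the states of $q$ need not be distinguishable.

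## 5 Application to halfspaces

Halfspaces are approximated by narrow layered DFAs under every product distribution [17, 28]. Since Theorem 3 tolerates arbitrary labels, the approximation error only adds to the final error.

**Corollary 5.** *Let $D$ be the standard Gaussian distribution on $\mathbb R^n$, or a known product distribution on $\{0,1\}^n$. Boolean functions of $k$ halfspaces can be agnostically learned under $D$, with error $\mathrm{opt}+\varepsilon$ and probability $1-\delta$, from non-adaptive membership queries in time $(nk/\varepsilon)^{O(k)}\,\mathrm{polylog}(1/\delta)$.*

For a single halfspace the time is polynomial in $n$ and $1/\varepsilon$. The bound of [11] is exponential in $\mathrm{poly}(1/\varepsilon)$.

## 6 Conclusion

We have shown that DFAs are agnostically learnable with membership queries in polynomial time, under the uniform distribution and under any given HMM. The same algorithm learns PDFAs under arbitrary misspecification when prefix probabilities are available. We have not optimized the exponents. Two questions remain: whether the hypothesis can itself be a DFA of polynomial size, and whether one can compete with automata that read the positions in an unknown order.

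## Appendix A. Pseudocode

Every estimate uses fresh splices and the mean estimator of Section 2. Within a sweep, each estimate has failure probability $\delta/(n+1)$.

**SWEEP$(U,G,r,R,\delta)$**

1. Set $V_0=\mathbb R$.
2. For $t=1,\dots,n$:
   - Compute an orthonormal basis $e_1,\dots,e_s$ of $W_t=(V_{t-1}\otimes\mathbb R^\Gamma)\ominus U_t$. Write $e(u)=(e_1(u),\dots,e_s(u))^\top$.
   - From splices at cut $t$, estimate the mean of
   $$X=G(x,y)\,G(z,y')\,\frac{\sqrt{p(z)}}{\sqrt{p(x)}\;p(u'*)}\;e(u)\,e(u')^\top\tag{2}$$
   to Frobenius accuracy $1/(2r)$, with $\sigma=|\Gamma|R$. Let $\hat K$ be the symmetric part of the estimate.
   - Let $V_t$ be spanned by $U_t$ and the functions $u\mapsto a^\top e(u)$, where $a$ ranges over the top $\min(r,s)$ orthonormal eigenvectors of $\hat K$. Append these functions to the stored basis of $U_t$.
3. From labelled samples $x\sim p$, estimate the mean of $G(x,y)\,b_n(x)/\sqrt{p(x)}$ to accuracy $1/\sqrt r$, with $\sigma=\sqrt R$. Call the estimate $\hat a$.
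4. Return $V$ and $g=\hat a^\top b_n$.

**DESCEND$(\ell,w,\varepsilon,\delta)$**

1. Set $J=\lceil16/\varepsilon^2\rceil$, $r=\lceil64nw/\varepsilon^2\rceil$ and $\beta=1/(2\sqrt J)$. Set $h_1=0$, and let $V$ be the prefix system with $V_t=\{0\}$ for $t\ge1$.
2. For $j=1,\dots,J$:
   - Let $G_j(x,y)=\ell'(h_j(x)/\sqrt{p(x)},y)$ if $p(x)>0$, and $0$ otherwise.
   - Set $(V,g_j)\leftarrow$ SWEEP$(V,G_j,r,Jr,\delta/J)$.
   - Set $h_{j+1}=(h_j-\beta g_j)/\max(1,\|h_j-\beta g_j\|)$.
3. Return $h=\frac1J\sum_{j=1}^Jh_j$.

## Appendix B. Proofs

### B.1 The sweep

We first check that SWEEP is well defined. By induction,
$$U_t\subseteq U_{t-1}\otimes\mathbb R^\Gamma\subseteq V_{t-1}\otimes\mathbb R^\Gamma.$$
So $W_t$ exists, and $V$ is a prefix system extending $U$ with $\dim V_t\le\dim U_t+r\le R$. The basis of $V_{t-1}$ extends that of $U_{t-1}$, so the coordinates of the basis of $U_t$ only need to be padded with zeros. All linear algebra takes place in dimension at most $|\Gamma|R$.

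Write $\psi=\psi_G$. At cut $t$, let $E$ be the matrix with columns $e_1,\dots,e_s$, and define
$$K=E^\top\psi^{[t]}(\psi^{[t]})^\top E .$$

The first lemma shows that $K$ can be estimated even though the basis functions may be very large relative to $\sqrt p$ on rare prefixes. The estimator combines the shared-suffix pairs of [26] with importance weights, in the spirit of length-squared sampling [14].

**Lemma 6.** *The random matrix (2) satisfies $\mathbb EX=K$ and $\mathbb E\|X\|_F^2\le s^2$.*

*Proof.* The triple $(u,v,u')$ has probability $p(uv)\,p(u'*)$. Given the triple, the two labels are independent. By (1),
$$\mathbb EX=\sum_{u,v,u'}\psi(uv)\,\psi(u'v)\,e(u)e(u')^\top,$$
where the sum is over triples of positive probability. All other triples have $\psi(uv)=0$ or $\psi(u'v)=0$, so the sum equals $K$.

Since $|G|\le1$, summing over the same triples gives
$$\mathbb E\|X\|_F^2\le\sum_{u,v,u'}\frac{p(u'v)}{p(u'*)}\,\|e(u)\|^2\|e(u')\|^2\le\sum_{u,u'}\|e(u)\|^2\|e(u')\|^2=s^2 .$$
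Here we used $\sum_vp(u'v)=p(u'*)$ and $\sum_u\|e(u)\|^2=s$. ∎

Let $P_t$ be the orthogonal projection of $\mathbb R^{\Gamma^n}$ onto $V_t\otimes\mathbb R^{\Gamma^{n-t}}$. The second lemma bounds the effect of all discarded directions.

**Lemma 7.** *If $\|\hat K-K\|_{\rm op}\le1/(2r)$ at every cut, then $d_w(\psi,P_n\psi)\le\sqrt{2nw/r}$.*

*Proof.* Let $Z_t=(V_{t-1}\otimes\mathbb R^\Gamma)\ominus V_t$ be the space discarded at cut $t$, and let $\Pi_t$ be the orthogonal projection onto it. We claim that
$$\|\Pi_t\psi^{[t]}\|_{\rm op}^2\le2/r.\tag{3}$$
If $s\le r$, then $Z_t=\{0\}$ and the claim is immediate. Suppose that $s>r$. The matrix $K$ is positive semidefinite with trace at most $\|\psi\|^2\le1$, so its $(r+1)$-th largest eigenvalue is at most $1/r$. By Weyl's inequality [19], that of $\hat K$ is at most $3/(2r)$. Every unit vector of $Z_t$ has the form $Ea$, where $a$ is a unit vector orthogonal to the retained eigenvectors. Therefore
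$$\|(\psi^{[t]})^\top Ea\|^2=a^\top Ka\le a^\top\hat Ka+\frac1{2r}\le\frac2r,$$
which proves (3).

The ranges of $I=P_0,P_1,\dots,P_n$ are nested. Hence the operators $\Delta_t=P_{t-1}-P_t$ are projections onto mutually orthogonal subspaces, and they sum to $I-P_n$. Moreover, $(\Delta_t\phi)^{[t]}=\Pi_t\phi^{[t]}$ for every $\phi$.

Now let $\mathrm{rk}(\phi)\le w$ and $\|\phi\|\le1$. The matrix $\Pi_t\phi^{[t]}$ has rank at most $w$, so its nuclear norm is at most $\sqrt w\,\|\Delta_t\phi\|$. By (3) and the duality of the operator and nuclear norms,
$$|\langle\psi-P_n\psi,\phi\rangle|\le\sum_{t=1}^n|\langle\Delta_t\psi,\Delta_t\phi\rangle|\le\sqrt{\frac{2w}r}\sum_{t=1}^n\|\Delta_t\phi\|\le\sqrt{\frac{2nw}r}.$$
The last step uses Cauchy–Schwarz and $\sum_t\|\Delta_t\phi\|^2\le1$. ∎

*Proof of Theorem 1.* Conditional on the earlier estimates, the basis at cut $t$ is fixed and has size $s\le|\Gamma|R$. By Lemma 6, $\widetilde O(|\Gamma|^2R^2r^2)$ fresh splices give the required accuracy at that cut. Taking the symmetric part does not increase the Frobenius error, which bounds the operator error.

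The random vector in step 3 has mean $\sum_x\psi(x)b_n(x)$, which is the coordinate vector of $P_n\psi$. Its second moment is at most $\sum_x\|b_n(x)\|^2\le R$. Thus $\widetilde O(Rr)$ samples give $\|g-P_n\psi\|\le1/\sqrt r$.

By a union bound, all $n+1$ estimates are accurate with probability at least $1-\delta$. On this event, claim 1 follows from $\|P_n\psi\|\le1$. Claim 2 holds because $\psi-P_n\psi$ is orthogonal to $V_n$. Claim 3 follows from Lemma 7, since $\sqrt{2nw/r}+1/\sqrt r\le3\sqrt{nw/r}$. ∎

### B.2 Descent

*Proof of Theorem 2.* After $j$ sweeps the width is at most $jr$, so each call satisfies the hypothesis of Theorem 1 with $R=Jr$. The space $V_n$ only grows, so it contains all iterates computed so far. Their norms can be computed from their coordinates. The output therefore has width at most $Jr=O(nw/\varepsilon^4)$ and norm at most one. The number of splices is $\widetilde O(Jn|\Gamma|^2(Jr)^2r^2)$, as stated.

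With probability at least $1-\delta$, all sweeps succeed. Fix $\phi$ with $\mathrm{rk}(\phi)\le w$ and $\|\phi\|\le1$. By convexity and claims 2 and 3 of Theorem 1,
$$F(h_j)-F(\phi)\le\langle\psi_{G_j},h_j-\phi\rangle\le\langle g_j,h_j-\phi\rangle+4\sqrt{nw/r}.$$

The rest is the usual analysis of projected gradient descent [18]. Projection onto the unit ball does not increase the distance to $\phi$, and $\|g_j\|\le2$. Hence
$$\|h_{j+1}-\phi\|^2\le\|h_j-\phi\|^2-2\beta\langle g_j,h_j-\phi\rangle+4\beta^2 .$$
Summing over $j$ gives $\sum_j\langle g_j,h_j-\phi\rangle\le1/(2\beta)+2\beta J=2\sqrt J$. By Jensen's inequality,
$$F(h)-F(\phi)\le\frac2{\sqrt J}+4\sqrt{\frac{nw}r}\le\varepsilon.\qquad∎$$

### B.3 Classification and density estimation

Both applications use the hinge loss $\ell(\zeta,y)=(1-y\zeta)_+$.

*Proof of Theorem 3.* Let $\Gamma=\Sigma\times[m]$, and let $p(x,s)$ be the joint distribution of the string and the hidden path. It is a PDFA of width $m$, whose state is the hidden component of the last letter. We can sample from it and compute its prefix probabilities. We answer a label query for $(x,s)$ by querying $x$. This defines a source, and all labels requested by splices lie in the support of $D$.

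Let $c$ attain the minimum error, denoted $\mathrm{opt}$. The vector $\phi(x,s)=c(x)\sqrt{p(x,s)}$ has unit norm and rank at most $wm$, and $F(\phi)=2\,\mathrm{opt}$. Theorem 2, with rank $wm$ and failure probability $\delta/2$, gives $h$ of width $O(nwm/\varepsilon^4)$ with $F(h)\le2\,\mathrm{opt}+\varepsilon$.

We now remove the hidden path. Define
$$\bar h(x)=\sum_sh(x,s)\sqrt{p(x,s)},\qquad \zeta(x)=\bar h(x)/D(x)\quad\text{when }D(x)>0 .$$
By the closure properties of Section 2.1, $\bar h$ is a weighted automaton of width $O(nwm^2/\varepsilon^4)$. Moreover, $\zeta(x)$ is the conditional expectation of $h/\sqrt p$ given $x$. Since $y$ and $s$ are independent given $x$, Jensen's inequality yields
$$\mathbb E(1-y\zeta(x))_+\le F(h).$$

We round by a threshold, as in [20]. For $\theta$ uniform in $[-1,1]$, any real $\zeta$ and any $y\in\{-1,1\}$,
$$\mathbb P_\theta(\mathrm{sign}(\zeta-\theta)\ne y)\le\tfrac12(1-y\zeta)_+ .$$
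So some threshold has error at most $\mathrm{opt}+\varepsilon/2$. Thresholds of the fixed function $\zeta$ form a class of VC dimension at most one. Empirical risk minimization on $\widetilde O(1/\varepsilon^2)$ further labelled samples therefore finds $\hat\theta$ with error at most $\mathrm{opt}+\varepsilon$, with probability $1-\delta/2$. These samples can also be queried in advance. The weighted automaton $A=\bar h-\hat\theta D$ has the same sign as $\zeta-\hat\theta$ on the support of $D$. ∎

*Proof of Theorem 4.* Use the source $p$ with all labels equal to $1$, so that
$$F(h)=\sum_x\sqrt{p(x)}\,\big(\sqrt{p(x)}-h(x)\big)_+ .$$
Let $q$ be a PDFA of width $w$. Then $\sqrt q$ has unit norm and rank at most $w$. The pointwise inequality $\sqrt p(\sqrt p-\sqrt q)_+\le(p-q)_+$ gives $F(\sqrt q)\le\mathrm{TV}(p,q)$. Theorem 2, with accuracy $\varepsilon/2$ and failure probability $\delta/2$, gives $h$ with $\|h\|\le1$ and $F(h)\le\mathrm{TV}(p,q)+\varepsilon/2$ for every such $q$.

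Let $\hat q_1=h^2/\|h\|^2$, or the uniform distribution if $h=0$. In both cases $\hat q_1\ge h^2$ pointwise. Also,
$$2\sqrt p(\sqrt p-h)-(p-h^2)=(\sqrt p-h)^2\ge0.$$
It follows that
$$\mathrm{TV}(p,\hat q_1)\le\sum_x(p(x)-h(x)^2)_+\le2F(h)\le2\,\mathrm{TV}(p,q)+\varepsilon .$$

For the second bound, run one sweep from the zero prefix system, with $G=1$, $R=r=\lceil16nw/\varepsilon^2\rceil$ and failure probability $\delta/2$. Then $\psi_G=\sqrt p$. By claim 3 of Theorem 1,
$$\|g\|\ge\langle g,\sqrt q\rangle\ge\langle\sqrt p,\sqrt q\rangle-3\varepsilon/4 .$$
If $g=0$, this shows that $\mathrm H^2(p,q)\ge1-\varepsilon$, and the uniform distribution satisfies the bound. Otherwise let $\hat q_2=g^2/\|g\|^2$. Claim 2, applied to $g$ itself, gives
$$\langle\sqrt p,\sqrt{\hat q_2}\rangle\ge\frac{\langle\sqrt p,g\rangle}{\|g\|}\ge\|g\|-\frac1{\sqrt r}\ge\langle\sqrt p,\sqrt q\rangle-\varepsilon .$$

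Both outputs are weighted automata of polynomial width. Their prefix probabilities are obtained by summing over the remaining positions, which also allows sampling letter by letter. ∎

### B.4 Halfspaces

The following lemma is known [17, 28]. We include its short proof.

**Lemma 8.** *Let $\Sigma\subset\mathbb R$ be finite, let $D$ be a product distribution on $\Sigma^n$, and let $\eta>0$. Every halfspace agrees with some layered DFA of width at most $1/\eta+1$, except with probability $n\eta$.*

*Proof.* Write the halfspace as $\mathrm{sign}(\sum_ta_tx_t-\theta)$. Let $\pi_t(s)=\mathbb P(s+\sum_{j>t}a_jx_j\ge\theta)$, which is nondecreasing in $s$.

Set $Q_0=\{0\}$. Given $Q_{t-1}$, group the numbers $s+a_t\xi$, for $s\in Q_{t-1}$ and $\xi\in\Sigma$, by the value of $\lfloor\pi_t(\cdot)/\eta\rfloor$. The transition sends each number to the minimum of its group. These minima form $Q_t$, which has size at most $1/\eta+1$.

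Let $s_t$ be the state after $t$ letters, and let $c_t=\mathrm{sign}(s_t+\sum_{j>t}a_jx_j-\theta)$. Then $c_0$ is the halfspace and $c_n$ is a layered DFA. Conditional on the first $t$ letters, $c_{t-1}$ and $c_t$ differ with probability $\pi_t(s_{t-1}+a_tx_t)-\pi_t(s_t)\le\eta$. A union bound over $t$ completes the proof. ∎

*Proof of Corollary 5.* Consider first a product distribution over a finite alphabet. Apply Lemma 8 to each of the $k$ halfspaces with $\eta=\varepsilon/(3nk)$. The product automaton has width at most $(3nk/\varepsilon+1)^k$ and computes any given Boolean function of the halfspaces, except with probability $\varepsilon/3$. Theorem 3, with $m=1$ and accuracy $\varepsilon/3$, gives error at most $\mathrm{opt}+2\varepsilon/3$.

In the Gaussian case, divide $\mathbb R$ into $B=\lceil3nk/\varepsilon\rceil$ intervals of equal Gaussian measure, and let $\Sigma$ contain one representative of each. Rounding every coordinate gives the uniform distribution on $\Sigma^n$. When the other coordinates are fixed, a halfspace is monotone in the remaining one, so it is non-constant on at most one interval. Rounding the coordinates one at a time therefore changes a function of $k$ halfspaces with probability at most $nk/B\le\varepsilon/3$.

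To answer a query in $\Sigma^n$, draw a fresh Gaussian point conditioned on the corresponding cell and query its label. This is a label oracle in the sense of Section 3. The error of a classifier on $\Sigma^n$ under this oracle equals the error of its composition with rounding under the original one. Applying the finite case gives total error at most $\mathrm{opt}+\varepsilon$. ∎
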